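# Conformal Symplectic Realization of RAD and ADAM: How Many Hidden Particles Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relativistic adaptive gradient descent (RAD) is obtained from a conformal symplectic integrator by inserting a moving average of squared gradients, and it contains ADAM as a special case. It has been argued that RAD regains symplecticity late in training. We ask whether any conformal symplectic first-order optimizer, with any hidden variables, generates the iterates of RAD. We prove that none does. For odd $N$, reproducing $N$ steps on an open set of gradient sequences takes exactly $(N+1)/2$ particles per parameter, for every choice of hyperparameters. Approximation is far cheaper. We construct an explicit optimizer, symplectic RAD (SRAD), that uses one gradient per step and is exactly conformal symplectic. With $O(\log(1/\varepsilon))$ particles per parameter, it matches the steps of RAD and their sensitivities within $\varepsilon$ for all time and all bounded gradients. A lower bound shows that this count is asymptotically optimal within a factor of two. If only the steps must be matched, four particles per parameter suffice for every $\varepsilon$. Finally, we prove that SRAD converges sublinearly in nonconvex stochastic optimization, up to the usual variance term.

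## I. Introduction

Most optimizers for neural networks combine momentum with adaptive learning rates. Polyak [2] introduced momentum in the heavy-ball (HB) algorithm. Kingma and Ba [3] normalized it by a moving average of squared gradients and obtained adaptive moment estimation (ADAM).

Momentum has a clear geometric description. França et al. [4] showed that HB is conformal symplectic, meaning that each step multiplies the symplectic form by a constant. They also showed that Nesterov's method lacks this property in its usual variables, and they proposed a relativistic optimizer that has it. Such integrators preserve continuous-time convergence rates up to a controlled error [5]. Adaptivity is less well understood, and one common approach is to freeze the second moment, as in the generating function for ADAM in [6].

Lyu et al. [1] treated each parameter as a relativistic particle and derived relativistic adaptive gradient descent (RAD). Their initial updating rule is conformal symplectic. They then replace the squared momentum by a moving average of squared gradients, and argue that symplecticity returns once a regularizing constant has been annealed. The moving average is a new state variable with no conjugate momentum, so checking one symplectic form cannot settle this claim. RAD could be the visible part of a larger mechanical system. We therefore ask:

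*How many particles per parameter does a conformal symplectic optimizer need in order to behave like RAD or ADAM?*

The closest earlier work is in control theory and physics. Crouch and van der Schaft [7] and Jakubczyk [8] characterized the continuous-time input–output maps that have Hamiltonian realizations. Lamb [9] produced damping by attaching a string to an oscillator. Sandberg et al. [10] approximated dissipative systems by energy-conserving ones on finite horizons. We borrow the input–output viewpoint and the string. We know of no earlier bound on the symplectic dimension of an adaptive optimizer. Our contributions are as follows:

1. We determine the cost of exact reproduction. For odd $N$, matching $N$ steps on some open set of gradient sequences takes exactly $(N+1)/2$ particles per parameter. Hence no finite set of hidden variables makes RAD or ADAM conformal symplectic.
2. We determine the order of the cost of approximation. At the damping prescribed in [1], matching steps and sensitivities within $\varepsilon$ for all time takes between $\ell-O(1)$ and $2\ell+O(1)$ particles per parameter. Here $\ell=\log(1/\varepsilon)/\log(1/\beta_1)$, and $\beta_1$ is the momentum coefficient. The upper bound comes from an explicit algorithm, for which we also prove convergence.
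3. We show that the obstruction lies in the sensitivities. The steps alone can be matched to any accuracy with four particles per parameter.

Section II fixes the setting, and Section III gives the lower bounds. Section IV constructs the new algorithm, Section V analyzes its convergence, and Section VI concludes. All proofs are in the appendix.

## II. Preliminaries

This section describes RAD and the class of optimizers with which we compare it.

### A. RAD as an input–output map

Let $\theta\in\mathbb R^n$ be the trainable parameters, with $n\ge2$. Fix $\theta_0$ and set $v_0=y_0=0$. Given gradients $g_0,g_1,\ldots$, RAD [1, Algorithm 3] performs the element-wise updates

$$
v_{k+1}=\beta_1v_k+(1-\beta_1)g_k,\qquad y_{k+1}=\beta_2y_k+(1-\beta_2)g_k^2,
$$

$$
\Delta_k:=\theta_{k+1}-\theta_k=u_k(v_{k+1},y_{k+1}),\qquad
u_k(b,y)=-\alpha\frac{\sqrt{1-\beta_2^{k+1}}}{1-\beta_1^{k+1}}\,\frac{b}{\sqrt{\delta^2y+\zeta_k}}. \tag{1}
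$$

Throughout, $\alpha,\delta>0$, $\beta_1,\beta_2\in(0,1)$, and $\zeta_k\in(0,1]$ is nondecreasing. The schedule regarded as symplectic in [1] is $\zeta_k=1-\beta_2^{k+1}$. Taking $\delta=1$ and constant $\zeta_k$ gives ADAM in the form of [1, Algorithm 4]. We regard $\theta_k$ as a real-analytic function of $g_0,\ldots,g_{k-1}$.

### B. Conformal symplectic schemes

**Definition 1.** A *scheme with $D$ particles per parameter* consists of a connected symplectic manifold $(\mathcal M,\omega)$ of dimension $2nD$, an initial state $x_0$, smooth submersions $Q_k:\mathcal M\to\mathbb R^n$, and smooth updates $F_k:\mathcal M\times\mathbb R^n\to\mathcal M$. No $F_k$ may be independent of its second argument. The scheme runs by

$$
\hat\theta_k=Q_k(x_k),\qquad x_{k+1}=F_k(x_k,g_k).
$$

It is *conformal symplectic* if there are numbers $\gamma_k>0$ such that, for every smooth objective $J$, the map $x\mapsto F_k(x,\nabla J(Q_k(x)))$ pulls $\omega$ back to $\gamma_k\omega$.

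A scheme may be nonlinear, depend on time, and couple different parameters. The number $D$ need not be an integer. The form does not depend on $J$, because the mini-batch objective changes at every step. HB and the initial rule in [1, Section IV-A] are conformal symplectic with $D=1$ and $\gamma_k=\beta_1$.

**Remark 1.** The restriction to gradient information is essential. For fixed $J$, the RAD update $\Phi$ of $x=(\theta,v,y)$ has Jacobian determinant $(\beta_1\beta_2)^n$. The classical cotangent lift $(x,\pi)\mapsto(\Phi(x),\gamma\Phi'(x)^{-\top}\pi)$ therefore reproduces RAD and multiplies the canonical form by $\gamma$. However, it requires the Hessian of $J$.

## III. Input–output perspective on conformal symplectic optimization

This section derives a constraint on the visible iterates of a conformal symplectic scheme and applies it to RAD.

### A. A balance law

Write $\mathrm dQ\wedge\mathrm dg=\sum_i\mathrm dQ_i\wedge\mathrm dg_i$. The following identity is a discrete conformal counterpart of the one underlying Hamiltonian input–output systems [7].

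**Lemma 1.** *A scheme is conformal symplectic if and only if there are constants $\gamma_k>0$ and $c_k\neq0$ such that*

$$
F_k^*\omega=\gamma_k\omega+c_k\,\mathrm dQ_k\wedge\mathrm dg\quad\text{on }\mathcal M\times\mathbb R^n. \tag{2}
$$

*In that case, for every $N$, the form*

$$
\sum_{k=0}^{N}w_k\,\mathrm d\hat\theta_k\wedge\mathrm dg_k,\qquad w_k=c_k\gamma_{k+1}\cdots\gamma_N, \tag{3}
$$

*on the space of sequences $(g_0,\ldots,g_N)$ has rank at most $2nD$ everywhere.*

### B. Exact reproduction

For RAD, the form (3) has full rank at generic points, whatever the nonzero weights are. This leads to an exact count.

**Theorem 1.** *Let $N$ be odd.*

*(a) If a conformal symplectic scheme satisfies $\hat\theta_k=\theta_k$ for $0\le k\le N$ on a nonempty open set of sequences $(g_0,\ldots,g_{N-1})$, then $D\ge(N+1)/2$.*

*(b) For every $\gamma>0$, such a scheme exists with $D=(N+1)/2$ and $\gamma_k=\gamma$.*

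**Corollary 1.** *No conformal symplectic scheme generates the iterates of RAD on all smooth strongly convex objectives. This holds in particular for $\zeta_k=1-\beta_2^{k+1}$ and for ADAM.*

### C. Approximate reproduction

Fix $M>0$ and feed the same gradients to RAD and to a scheme. With $\hat\Delta_k=\hat\theta_{k+1}-\hat\theta_k$, define the *step error* and the *sensitivity error* by

$$
\mathcal E_0=\sup_{g}\sup_k\|\hat\Delta_k-\Delta_k\|_\infty,\qquad
\mathcal E_1=\sup_g\sup_{k>j}\left\|\frac{\partial\hat\theta_k}{\partial g_j}-\frac{\partial\theta_k}{\partial g_j}\right\|_2 .
$$

Here $g$ ranges over infinite sequences with $\|g_k\|_\infty\le M$, and the matrix norm is the spectral norm.

We call a conformal symplectic scheme *$\gamma$-damped* if $\gamma_k=\gamma$ and $c_k$ is independent of $k$. The condition on $c_k$ makes the damping meaningful, since time-dependent rescaling of a linear phase space can change $\gamma_k$ arbitrarily. It is automatic for time-invariant schemes. The integrators from which RAD is derived are $\beta_1$-damped.

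**Theorem 2.** *For every $\gamma\in(0,1)$ there is $c>0$ such that every $\gamma$-damped scheme satisfies*

$$
\mathcal E_1\ge c\,\gamma^{D}.
$$

*The constant depends only on $\gamma$, $M$, and the hyperparameters of RAD.*

One step contracts phase volume by $\gamma^{nD}$. Thus the sensitivity error is at least a constant times the volume contraction factor per parameter.

## IV. Symplectic relativistic adaptive gradient descent

This section constructs a $\beta_1$-damped approximation of RAD. From here on we impose a condition satisfied by the default values $\beta_1=0.9$ and $\beta_2=0.999$.

**Assumption 1.** The momentum coefficients satisfy $\beta_1<\beta_2$.

### A. Adaptivity from a string of hidden particles

For each parameter we keep the particle $(\theta,v)$, a second-moment particle $(\hat y,\pi)$, and a string of $m\ge2$ particles $z_j=(a_j,b_j)$. Thus $D=m+2$. The phase space is the product of $n$ half-spaces $\{\hat y>-\zeta_0/\delta^2\}$, each carrying

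$$
\omega=\mathrm d\theta\wedge\mathrm dv+\mathrm d\hat y\wedge\mathrm d\pi+\sum_{j=1}^m\beta_1^{j-1}\,\mathrm da_j\wedge\mathrm db_j. \tag{4}
$$

This is the canonical form after a constant rescaling of the $b_j$. Let $\rho=\beta_1^{m/2}$, and let $W:\mathbb R^2\to\mathbb R^2$ be a smooth map with Jacobian determinant one. The default is $W=\mathrm{id}$.

**Algorithm 1: Symplectic RAD (SRAD).** Start from $\theta_0$ with all other variables zero. At iteration $k$, evaluate $g_k$ at the current $\theta$ and perform these element-wise steps in order.

1. *Damp, kick, and shift.* Set
$$v\leftarrow\beta_1v+(1-\beta_1)g_k,\qquad \hat y\leftarrow\beta_2\hat y,\qquad \pi\leftarrow(\beta_1/\beta_2)\pi,$$
$$(z_1,\ldots,z_m)\leftarrow(\rho W(z_m),z_1,\ldots,z_{m-1}).$$
2. *Copy the momentum.* Set $b_1\leftarrow b_1+v$ and $\theta\leftarrow\theta-a_1$.
3. *Update the second moment.* With $r=\dfrac{b_1-\beta_1b_2}{1-\beta_1}$ and $s=\dfrac{2(1-\beta_2)}{1-\beta_1}\pi r$, set
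$$\hat y\leftarrow\hat y+(1-\beta_2)r^2,\qquad a_1\leftarrow a_1+s,\qquad a_2\leftarrow a_2-s.$$
4. *Move.* With $u_k$ and its derivatives evaluated at $(b_1,\hat y)$, set
$$\theta\leftarrow\theta+u_k,\qquad a_1\leftarrow a_1+v\,\partial_bu_k,\qquad \pi\leftarrow\pi-v\,\partial_yu_k.$$

Steps 2–4 are explicit Hamiltonian flows, so SRAD is a splitting method. The reaction terms that symplecticity requires are sent down the string. They return to the parameters only after $m$ iterations, reduced by the factor $\rho$.

### B. Symplecticity and accuracy

Below, $C$ denotes positive constants depending only on $\beta_1,\beta_2,\delta,\zeta_0$, and $M$.

**Theorem 3.** *SRAD is $\beta_1$-damped for every $m$ and $W$. If $W=\mathrm{id}$, then $\hat\theta_k=\theta_k$ for $k\le m$ on all gradient sequences, and*

$$
\mathcal E_0+\mathcal E_1\le C\alpha\,\beta_1^{m/2}.
$$

Solving the bounds of Theorems 2 and 3 for $D$ gives the following.

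**Corollary 2.** *Let $D(\varepsilon)$ be the least $D$ among $\beta_1$-damped schemes with $\mathcal E_0,\mathcal E_1\le\varepsilon$. As $\varepsilon\to0$, uniformly in $n$,*

$$
\frac{\log(1/\varepsilon)}{\log(1/\beta_1)}-O(1)\;\le\; D(\varepsilon)\;\le\;2\,\frac{\log(1/\varepsilon)}{\log(1/\beta_1)}+O(1).
$$

### C. Matching only the steps

A plane can be wrapped onto an arbitrarily small disc while preserving area locally, in the spirit of Nash's twisting construction [11]. Using such a map as $W$ makes the returning signal small without making its derivative small.

**Theorem 4.** *For every $\varepsilon>0$ there is a $\beta_1$-damped scheme with $D=4$ such that $\|\hat\Delta_k-\Delta_k\|_\infty\le\varepsilon$ for all $k$ and all gradient sequences, bounded or not. The same holds with injective update maps for $D=3m+2$, where $m=\max\{2,\lceil\log3/\log(1/\beta_1)\rceil\}$.*

By Theorem 2, the sensitivity errors of these schemes stay bounded away from zero as $\varepsilon\to0$.

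## V. Convergence analysis of SRAD

The preceding results compare two optimizers on the same gradients. We now let SRAD generate its own gradients, under conditions implied by those of [1, Section V].

**Assumption 2.** The objective $J$ is $L$-smooth and bounded below by $J^*$.

**Assumption 3.** The stochastic gradients satisfy $\|g_k\|_\infty\le M$ and $\mathbb E\|g_k-\nabla J(\hat\theta_k)\|^2\le\sigma^2/B_k$, where $B_k$ is the batch size.

**Theorem 5.** *There are $m_0$ and $\alpha_0>0$, depending only on $\beta_1,\beta_2,\delta,\zeta_0,M$, such that SRAD with $W=\mathrm{id}$, $m\ge m_0$, and $\alpha\le\alpha_0/L$ satisfies, for every $N\ge1$,*

$$
\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla J(\hat\theta_k)\|^2\le
C\left(\frac{J(\theta_0)-J^*}{\alpha N}+\frac nN+\frac{\sigma^2}{N}\sum_{k=0}^{N-1}\frac1{B_k}\right).
$$

For fixed $\zeta_0$, this has the same order as [1, Theorem 1], which is proved without momentum or bias correction. The string length does not grow with $N$, and the string adds no error floor.

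## VI. Conclusion

The moving average in RAD and ADAM destroys conformal symplecticity, and neither annealing nor finitely many hidden variables restore it. The cost in particles per parameter is linear in the horizon for exact reproduction, logarithmic in the accuracy for steps and sensitivities, and constant for steps alone. These results do not affect the experiments in [1], but they rule out exact symplecticity as their explanation.

We have not closed the factor of two in Corollary 2. Our upper-bound constants deteriorate as $\zeta_0\to0$, and we have not tested SRAD numerically.

## Appendix

### A. Proof of Lemma 1

We omit the index $k$. If (2) holds, substitute $g=\nabla J(Q)$. The last term vanishes because the Hessian is symmetric, so the scheme is conformal symplectic.

Conversely, let $\Xi=F^*\omega-\gamma\omega$. Fix $(x,g)$ and put $A=\mathrm dQ_x$. For every symmetric matrix $H$, some quadratic objective has gradient $g$ and Hessian $H$ at $Q(x)$. Hence

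$$
\Xi\big((\xi,HA\xi),(\eta,HA\eta)\big)=0\qquad\text{for all }\xi,\eta\in T_x\mathcal M.
$$

The terms of degree zero, one, and two in $H$ vanish separately. Since $A$ is onto, degrees zero and two show that $\Xi$ vanishes on each of the factors $T_x\mathcal M$ and $\mathbb R^n$.

Write $\Xi((\xi,0),(0,u))=\langle B\xi,u\rangle$. Degree one gives $\langle B\xi,HA\eta\rangle=\langle B\eta,HA\xi\rangle$. Taking $H=I$ shows that $B$ vanishes on $\ker A$ and that $B=SA$ with $S$ symmetric. Then $S$ commutes with every symmetric $H$, so it is scalar. Thus $\Xi=c(x,g)\,\mathrm dQ\wedge\mathrm dg$.

Since $\Xi$ is closed, $\mathrm dc\wedge\mathrm dQ\wedge\mathrm dg=0$. A two-form whose wedge product with a nonzero one-form vanishes has rank at most two. But $\mathrm dQ\wedge\mathrm dg$ has rank $2n\ge4$. Hence $\mathrm dc=0$, and $c$ is constant.

The derivative $\partial_xF$ is invertible, because it pulls $\omega$ back to $\gamma\omega$. If $c=0$, the image of $\partial_gF$ is $\omega$-orthogonal to the image of $\partial_xF$, so $\partial_gF=0$ everywhere. Definition 1 excludes this.

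Finally, iterating (2) shows that (3) is the pullback of $\omega$ by $(g_0,\ldots,g_N)\mapsto x_{N+1}$. Its rank is therefore at most $\dim\mathcal M$. ∎

### B. Proof of Theorem 1

We work with one coordinate of RAD and write $\partial_k=\partial/\partial g_k$. For arbitrary nonzero weights, put

$$
\Omega_k=\sum_{j=0}^kw_j\,\mathrm d\theta_j\wedge\mathrm dg_j\quad\text{on }\mathbb R^{k+1}.
$$

*Nondegeneracy.* We show by induction on even $k$ that $\Omega_{k-1}$ is nondegenerate somewhere. The case $k=0$ is vacuous.

Fix a point $(g_0,\ldots,g_{k-1})$ where $\Omega_{k-1}$ is nondegenerate. Let $Y\in\mathbb R^k$ solve $\iota_Y\Omega_{k-1}=w_k\,\mathrm d\theta_k$ there. Antisymmetry gives $\mathrm d\theta_k(Y)=0$. For every value of $g_k$, the vector $Z=Y+\partial_k$ therefore satisfies

$$
\iota_Z\Omega_k=w_k\,\mathrm d\theta_k-w_k\,\mathrm d\theta_k=0.
$$

Since $\Omega_k$ has rank at least $k$, its kernel is spanned by $Z$.

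If $\mathrm d\theta_{k+1}(Z)\ne0$, then $\Omega_{k+1}$ is nondegenerate. Indeed, let $V+t\partial_{k+1}$ lie in its kernel, with $V\in\mathbb R^{k+1}$. Pairing with $Z$ gives $t=0$. Pairing with $\mathbb R^{k+1}$ then gives $V\in\mathbb RZ$, and pairing with $\partial_{k+1}$ gives $V=0$.

It remains to choose $g_k$. By (1), $\mathrm d\theta_{k+1}(Z)$ is a nonzero multiple of

$$
a\,(\delta^2y_{k+1}+\zeta_k)-\frac{\delta^2}{2}\,v_{k+1}\big(b+2(1-\beta_2)g_k\big), \tag{5}
$$

where $a=1-\beta_1+\beta_1\mathrm dv_k(Y)$ and $b=\beta_2\mathrm dy_k(Y)$ do not depend on $g_k$. If $a\neq0$, then (5) is nonzero at the value of $g_k$ for which $v_{k+1}=0$. If $a=0$, then (5) is a quadratic in $g_k$ with leading coefficient $-\delta^2(1-\beta_1)(1-\beta_2)\neq0$. This completes the induction.

*Part (a).* The determinant of $\Omega_N$ is real-analytic and not identically zero, so it is nonzero on an open dense set. For $n$ coordinates, the corresponding form is a direct sum of $n$ copies. It has rank $n(N+1)$ on an open dense set. Wherever the scheme agrees with RAD on an open set, this form equals (3) for the weights of the scheme. Lemma 1 gives $2nD\ge n(N+1)$.

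*Part (b).* We use two standard facts. A function with nonzero differential on a symplectic manifold is locally the first coordinate of a Darboux chart [14, §43]. Every germ of a symplectomorphism of Euclidean space extends to a global symplectomorphism [15, §3.3].

Take $w_k=\gamma^{-k}$ and a point $\bar g$ where $\Omega=\Omega_N$ is nondegenerate. For $0\le k\le N$, define

$$
H_k(g)=\theta_k(g)-\sum_{l=k+1}^N\frac{w_l}{w_k}(g_l-\bar g_l)\,\partial_k\theta_l(g).
$$

At points of $S_k=\{g:g_l=\bar g_l\text{ for }l>k\}$, we have $H_k=\theta_k$ and

$$
\iota_{\partial_k}\Omega=\sum_{l>k}w_l\,\partial_k\theta_l\,\mathrm dg_l-w_k\,\mathrm d\theta_k=-w_k\,\mathrm dH_k. \tag{6}
$$

In particular, $\mathrm dH_k\ne0$ at $\bar g$. Let $\omega=\sum_i\mathrm dq_i\wedge\mathrm dp_i$ on $\mathbb R^{N+1}$. Choose charts $\chi_k$ near $\bar g$ with $q_1\circ\chi_k=H_k$ and $w_k\chi_k^*\omega=\Omega$. By (6), $\chi_k$ sends $\partial_k$ to $\partial/\partial p_1$ along $S_k$.

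The germ $\chi_{k+1}\circ\chi_k^{-1}$ multiplies $\omega$ by $\gamma$. Dividing it by $\sqrt\gamma$ and applying the second fact, we extend it to a global map $\Psi_k$ with $\Psi_k^*\omega=\gamma\omega$. Set

$$
x_0=\chi_0(\bar g),\qquad Q_k=q_1,\qquad F_k(x,g)=\Psi_k\big(x+(g-\bar g_k)e_{p_1}\big)\quad(k<N),
$$

where $e_{p_1}$ is the unit vector along $p_1$. For $k\ge N$, take $F_k(x,g)=\sqrt\gamma\,(x+ge_{p_1})$. These maps satisfy (2).

For gradients near $\bar g$, induction gives $x_k=\chi_k(g_0,\ldots,g_{k-1},\bar g_k,\ldots,\bar g_N)$ for $k\le N$. Hence $\hat\theta_k=\theta_k$. The product of $n$ copies has $D=(N+1)/2$. ∎

### C. Proof of Corollary 1

Fix an odd $N$ and let $J_0(\theta)=\sum_i\theta_i+\frac\mu2\|\theta\|^2$. For $\mu=0$, the RAD iterates $\bar\theta_0,\ldots,\bar\theta_N$ are distinct. By continuity, they are also distinct for some $\mu>0$, which we fix. Let $\bar g$ be the resulting gradients. Choose smooth functions $\varphi_k$ with disjoint compact supports, each equal to one near $\bar\theta_k$.

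For $g$ near $\bar g$, the objective

$$
J(\theta)=J_0(\theta)+\sum_{k<N}\varphi_k(\theta)\,\big\langle g_k-\nabla J_0(\theta_k(g)),\,\theta\big\rangle
$$

is strongly convex and satisfies $\nabla J(\theta_k(g))=g_k$ for $k<N$. A scheme that has the same iterates as RAD on $J$ receives these same gradients. It thus agrees with RAD on a neighborhood of $\bar g$. Theorem 1 gives $D\ge(N+1)/2$ for every odd $N$, which is impossible. ∎

### D. Proof of Theorem 2

*Step 1: the response to alternating gradients.* Let every coordinate of $g_k$ equal $(-1)^kA$, with $A\in(0,M]$ to be chosen. Then $y_{k+1}\to A^2$ and $(-1)^kv_{k+1}\to A(1-\beta_1)/(1+\beta_1)$. Put $S=\delta^2A^2+\lim_k\zeta_k$ and

$$
P=\frac{\alpha}{S^{1/2}},\qquad R=\frac{\alpha\delta^2A^2}{S^{3/2}}\,\frac{(1-\beta_1)(1-\beta_2)}{(1+\beta_1)(1+\beta_2)}.
$$

Differentiating (1) in one coordinate gives, for fixed $t\ge0$,

$$
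\lim_{j\to\infty}\frac{\partial\Delta_{j+t}}{\partial g_j}=-P(1-\beta_1)\beta_1^t+R(1+\beta_2)(-\beta_2)^t.
$$

Summing the steps, we obtain $\partial\theta_{j+t}/\partial g_j\to G_tI_n$, where

$$
G_t=P(\beta_1^t-1)+R\big(1-(-\beta_2)^t\big).
$$

For $t\in\mathbb Z$, let $K_t=\operatorname{sgn}(t)\gamma^{-|t|/2}G_{|t|}$. Then $K=P(\psi^2-\psi^1)+R(\psi^1-\psi^3)$, where

$$
\psi^i_t=\operatorname{sgn}(t)\lambda_i^{|t|},\qquad(\lambda_1,\lambda_2,\lambda_3)=\gamma^{-1/2}(1,\beta_1,-\beta_2).
$$

*Step 2: inverting the response.* Define $(\mathsf Zx)_t=x_{t+1}+x_{t-1}$ and $\mu_i=\lambda_i+\lambda_i^{-1}$. Note that $\mu_1>2$ and $\mu_3<0<\mu_2$. Direct substitution gives $(\mathsf Z-\mu_i)\psi^i=\tau$, where $\tau_{-1}=1$, $\tau_1=-1$, and all other entries vanish. Consequently,

$$
\kappa:=\prod_{i=1}^3(\mathsf Z-\mu_i)\,K=q(\mathsf Z)\tau,\qquad
q(w)=P(\mu_2-\mu_1)(w-\mu_3)+R(\mu_1-\mu_3)(w-\mu_2).
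$$

We choose $A$ so that $q(\pm2)\ne0$. This is possible because $R/P$ is strictly increasing in $A$. For each $w\in\{-2,2\}$ with $w\neq\mu_2$, at most one $A$ is excluded. If $\mu_2=2$, then $q(2)=P(2-\mu_1)(2-\mu_3)\ne0$ for every $A$.

The sequence $\kappa$ is supported in $[-2,2]$. Its symbol $\sum_t\kappa_tz^t=(z^{-1}-z)\,q(z+z^{-1})$ has only simple zeros $z_i$, since $\deg q\le1$ and $q(\pm2)\neq0$. The reciprocal of the symbol is a linear combination of the fractions $1/(z-z_i)$. Expand each in nonnegative powers of $z$ if $|z_i|\ge1$, and in negative powers otherwise. The coefficients form a bounded sequence $\phi$ such that $\kappa*\phi$ is the unit impulse.

For $T\ge7$, let $\mathbf K=(K_{k-j})_{0\le k,j<T}$. Let $U$ be the matrix of $\prod_i(\mathsf Z-\mu_i)$ with rows $3,\ldots,T-4$ and columns $0,\ldots,T-1$. Let $V_{jl}=\phi_{j-l}$ for $0\le j<T$ and $3\le l\le T-4$. No convolution is truncated on these rows, so

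$$
(U\mathbf K)_{kj}=\kappa_{k-j},\qquad U\mathbf KV=I_{T-6}. \tag{7}
$$

*Step 3: the rank bound.* Suppose $\mathcal E_1<\varepsilon$, and take $T=\lfloor2D\rfloor+7$. At the alternating sequence, restrict (3) to the directions $g_{j_0},\ldots,g_{j_0+T-1}$. The weights $w_k$ are proportional to $\gamma^{-k}$. After scaling the $k$-th block row and column by $\gamma^{k/2}$, Lemma 1 shows that the antisymmetric block matrix defined by

$$
\hat{\mathbf K}_{kj}=\gamma^{-(k-j)/2}\,\frac{\partial\hat\theta_{j_0+k}}{\partial g_{j_0+j}}\quad(k>j),\qquad \hat{\mathbf K}_{kk}=0,
$$

has rank at most $2nD<n(T-6)$.

For large $j_0$, Step 1 shows that $E=\hat{\mathbf K}-\mathbf K\otimes I_n$ satisfies $\|E_{kj}\|_2\le\varepsilon\gamma^{-|k-j|/2}$. Therefore

$$
\sum_{k,j}\|E_{kj}\|_2\le2\varepsilon\sum_{t=1}^{T-1}(T-t)\gamma^{-t/2}\le\frac{2\varepsilon\,\gamma^{-T/2}}{(1-\sqrt\gamma)^2}. \tag{8}
$$

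By (7) and the rank bound, $I+(U\otimes I_n)E(V\otimes I_n)$ is singular. Its second term thus has operator norm at least one for the vector norm $\sum_k\|x_k\|_2$. The entries of $V$ and the absolute column sums of $U$ are bounded independently of $T$. Hence this operator norm is at most $C'\sum_{k,j}\|E_{kj}\|_2$, with $C'$ independent of $T$ and $n$.

By (8), $\varepsilon\ge(1-\sqrt\gamma)^2\gamma^{D+7/2}/(2C')$. Letting $\varepsilon$ decrease to $\mathcal E_1$ proves the theorem. ∎

### E. Proof of Theorem 3

It suffices to treat one coordinate. Every step maps the half-space $\hat y>-\zeta_0/\delta^2$ into itself.

*Symplecticity.* Since $\rho^2=\beta_1^m$ and $W$ preserves the area form, Step 1 pulls (4) back to $\beta_1\omega+(1-\beta_1)\mathrm d\theta\wedge\mathrm dg$. Steps 2, 3, and 4 change $\omega$ by, respectively,

$$
-\mathrm da_1\wedge\mathrm dv+\mathrm da_1\wedge\mathrm dv=0,
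$$

$$
2(1-\beta_2)\,r\,\mathrm dr\wedge\mathrm d\pi+(1-\beta_1)\,\mathrm ds\wedge\mathrm dr=0,
$$

$$
\mathrm du_k\wedge\mathrm dv+\mathrm d(v\,\partial_bu_k)\wedge\mathrm db_1+\mathrm d(v\,\partial_yu_k)\wedge\mathrm d\hat y=\mathrm d(u_k\,\mathrm dv+v\,\mathrm du_k)=0.
$$

Thus (2) holds with $\gamma_k=\beta_1$ and $c_k=1-\beta_1$.

*Recurrences.* The variable $v$ is the same as in RAD. Let $(e_k,f_k)$ be the value of $z_1$ just after Step 1 of iteration $k$. Let $(\bar a_k,\bar b_k)$ be the value of this entry at the end of iteration $k+1$, when it occupies $z_2$. It then travels down the string unchanged. Let $r_k,s_k$ be the values used in Step 3, and set all sequences to zero at negative indices. Algorithm 1 gives

$$
\begin{aligned}
(e_k,f_k)&=\rho W(\bar a_{k-m},\bar b_{k-m}), & \bar b_k&=v_{k+1}+f_k,\\
r_k&=g_k+\frac{f_k-\beta_1f_{k-1}}{1-\beta_1}, & \hat y_{k+1}&=\beta_2\hat y_k+(1-\beta_2)r_k^2,\\
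\pi_{k+1}&=\frac{\beta_1}{\beta_2}\pi_k-v_{k+1}\partial_yu_k, & s_k&=\frac{2\beta_1(1-\beta_2)}{\beta_2(1-\beta_1)}\pi_kr_k,\\
\bar a_k&=e_k+s_k+v_{k+1}\partial_bu_k-s_{k+1}, & \hat\Delta_k&=u_k-e_k,
\end{aligned} \tag{9}
$$

where $u_k$ and its derivatives are evaluated at $(\bar b_k,\hat y_{k+1})$. Now let $W=\mathrm{id}$. Then $e_k=f_k=0$ for $k<m$, so the first $m$ steps are those of RAD.

*Error bounds.* At a fixed gradient sequence with $|g_k|\le M$, define

$$
\|x\|_*=\sup_k|x_k|+\sup_j\sum_k\left|\frac{\partial x_k}{\partial g_j}\right|.
$$

Then $\|g\|_*\le M+1$. The norm is submultiplicative, and shifts do not increase it. A recurrence $x'_k=\beta x'_{k-l}+x_k$, with $l\geq1$, $0\le\beta<1$, and zero initial values, gives $\|x'\|_*\le\|x\|_*/(1-\beta)$.

Let the functions $h_k$ and their first two derivatives be bounded by $\Lambda$ on a convex set containing the values of $x$ and $x'$. The chain rule and the mean value theorem give

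$$
\|h(x)\|_*\le C\Lambda(1+\|x\|_*),\qquad\|h(x)-h(x')\|_*\le C\Lambda(1+\|x\|_*)\|x-x'\|_*. \tag{10}
$$

Since $f_k=\rho\bar b_{k-m}$ and $\rho\le\beta_1$, the recurrences (1) and (9) successively yield

$$
\|v\|_*,\ \|y\|_*,\ \|\bar b\|_*\le C,\qquad \|f\|_*,\ \|r-g\|_*,\ \|\hat y-y\|_*\le C\rho.
$$

On $\{|b|\le C,\ y\ge0\}$, the function $u_k$ and its derivatives through order three are bounded by $C\alpha$, uniformly in $k$. By (10) and $\beta_1/\beta_2<1$, we obtain $\|\pi\|_*\le C\alpha$, and hence $\|s\|_*\le C\alpha$. Since $e_k=\rho\bar a_{k-m}$, it follows that $\|\bar a\|_*\le C\alpha$ and $\|e\|_*\le C\alpha\rho$.

A final use of (10) gives $\|\hat\Delta-\Delta\|_*\le C\alpha\rho$. The first part of this norm bounds $\mathcal E_0$. The second bounds $\mathcal E_1$, because $\hat\theta_k-\theta_k=\sum_{l<k}(\hat\Delta_l-\Delta_l)$ and the Jacobians are diagonal. ∎

### F. Proof of Theorem 4

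For $\eta>0$, let $I(a)=\eta^2/(2+2\exp(-a))$ and

$$
W(a,b)=\sqrt{2I(a)}\left(\cos\frac{b}{I'(a)},\ \sin\frac{b}{I'(a)}\right).
$$

This map pulls the area form back to $\mathrm dI\wedge\mathrm d(b/I')=\mathrm da\wedge\mathrm db$, and $|W|<\eta$. Run SRAD with this $W$ and $m=2$, so that $D=4$. Then $|e_k|,|f_k|\le\eta$ on every gradient sequence.

By (9), $|\bar b_k-v_{k+1}|\le\eta$ and $|r_k-g_k|\le2\eta/(1-\beta_1)$. Minkowski's inequality gives

$$
\left|\sqrt{\hat y_{k+1}}-\sqrt{y_{k+1}}\right|\le\frac{2\eta}{1-\beta_1}.
$$

Put $S=(\delta^2y_{k+1}+\zeta_k)^{1/2}$ and $\hat S=(\delta^2\hat y_{k+1}+\zeta_k)^{1/2}$, so that $|S-\hat S|\le C\eta$. Since $\beta_1^2<\beta_2$, the Cauchy–Schwarz inequality gives $|v_{k+1}|\le C\sqrt{y_{k+1}}\le CS$. Therefore

$$
\left|\frac{\bar b_k}{\hat S}-\frac{v_{k+1}}{S}\right|\le\frac{\eta}{\hat S}+\frac{|v_{k+1}|}{S}\,\frac{|S-\hat S|}{\hat S}\le C\eta,
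$$

with constants independent of $M$. Thus $|\hat\Delta_k-\Delta_k|\le(1+C\alpha)\eta$, which is at most $\varepsilon$ for small $\eta$.

For injectivity, we use a theorem of Pelayo and Vũ Ngọc [13, Theorem 1.2], which builds on a construction of Guth [12]. With $B^j(R)$ the open ball of radius $R$ in $\mathbb R^j$, it states that $B^2(1)\times\mathbb R^4$ embeds symplectically into $B^4(\sqrt3)\times\mathbb R^2$.

Enlarge each entry $z_j$ to a point $((a,b),\tau,\xi)\in\mathbb R^2\times B^2(\eta)\times\mathbb R^2$, with the standard form weighted by $\beta_1^{j-1}$. The cited theorem, rescaled, provides a symplectic embedding $W$ of this space into $\{|(a,b,\tau)|<\sqrt3\,\eta\}$. The stated $m$ gives $\rho\sqrt3\le1$. Hence $\rho W$ maps the space into itself, and again $|e_k|,|f_k|\le\eta$.

Let Steps 2–4 leave $\tau$ and $\xi$ unchanged. The proofs of (2) and of the error bound are unaffected, and $D=3m+2$. Every step is now injective, both for fixed $g_k$ and for $g_k=\nabla J(\theta)$. ∎

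### G. Proof of Theorem 5

Fix a sample path, and let $v,y,\Delta$ be the variables of RAD driven by the gradients that SRAD receives. Write $\|x\|_N^2=\sum_{k<N}\|x_k\|^2$.

*The step error.* The preceding estimates give $|\pi_k|\le C\alpha$ and $|\hat y_k-y_k|\le C\rho$. By (9), in each coordinate,

$$
|\bar a_k-e_k|\le C\alpha\big(|r_k|+|r_{k+1}|+|v_{k+1}|\big),\qquad
|\hat\Delta_k-\Delta_k|\le C\alpha\big(|f_k|+\rho|v_{k+1}|\big)+|e_k|.
$$

The linear recurrences bound the $\|\cdot\|_N$ norms of $(v_{k+1})_k$, $r$, and $f/\rho$ by $C\|g\|_N$. Since $e_k=\rho\bar a_{k-m}$, we also have $\|e\|_N\le\rho(\|e\|_N+C\alpha\|g\|_N)$. Hence

$$
\|\hat\Delta-\Delta\|_N\le C\alpha\rho\|g\|_N,\qquad\|\hat\Delta\|_N\le C\alpha\|g\|_N. \tag{11}
$$

*Descent of the RAD steps.* In one coordinate, write $\Delta_k=-h_kv_{k+1}$, where $\alpha/C\le h_k\le C\alpha$. The bias correction factor tends to one, and $\delta^2y_{k+1}+\zeta_k\ge\beta_2(\delta^2y_k+\zeta_{k-1})$. Thus $h_k\le h_{k-1}/\beta_2$ for all $k\ge k_0$, where $k_0$ depends only on $\beta_1,\beta_2$. Using $2v_kv_{k+1}\le v_k^2+v_{k+1}^2$, and $|v_k|\le M$ for the first $k_0$ terms, we get

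$$
-(1-\beta_1)\sum_{k<N}g_k\Delta_k=\sum_{k<N}h_k(v_{k+1}^2-\beta_1v_kv_{k+1})\ge\Big(1-\frac{\beta_1}{\beta_2}\Big)\sum_{k<N}h_kv_{k+1}^2-C\alpha.
$$

The identity $(1-\beta_1)g_k=v_{k+1}-\beta_1v_k$ gives $\sum_{k<N}g_k^2\le C\sum_{k<N}v_{k+1}^2$. Summing over coordinates yields

$$
\sum_{k<N}\langle g_k,\Delta_k\rangle\le-c_*\alpha\|g\|_N^2+C\alpha n, \tag{12}
$$

where $c_*>0$ has the same dependence as $C$.

*The bound.* Let $\xi_k=g_k-\nabla J(\hat\theta_k)$. By $L$-smoothness, (11), and (12),

$$
\begin{aligned}
J^*-J(\theta_0)&\le\sum_{k<N}\langle g_k-\xi_k,\hat\Delta_k\rangle+\frac L2\|\hat\Delta\|_N^2\\
&\le-(c_*-C\rho-CL\alpha)\,\alpha\|g\|_N^2+C\alpha\|\xi\|_N\|g\|_N+C\alpha n.
\end{aligned}
$$

Choose $m_0$ and $\alpha_0$ so that $C\rho+CL\alpha\le c_*/2$. Young's inequality gives

$$
\|g\|_N^2\le C\left(\frac{J(\theta_0)-J^*}{\alpha}+n+\|\xi\|_N^2\right).
$$

Finally, $\sum_{k<N}\|\nabla J(\hat\theta_k)\|^2\le2\|g\|_N^2+2\|\xi\|_N^2$. Taking expectations and dividing by $N$ completes the proof. ∎
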